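# From Data Association to Collective Inference: Three Phases of the Exact Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies large-population limits of the exact Bayes filter for $M$ independent, identically distributed agents. The observation processes $dZ=h(X)\,dt+dW$ take values in $\mathbb R^d$ and are recorded without labels every $\delta$ time units. The horizon is fixed, $h$ is bounded, $M\to\infty$ and $\delta\to0$. Let $G$ equal $1$ for $d=1$, $\log(1/\delta)$ for $d=2$, and $\delta^{1-d/2}$ for $d\ge3$. If $M\ll G$, the filter performs asymptotically as well as with known association. If $M\gg G$, no algorithm can follow a given agent over a fixed time interval.

In three regimes, the posterior of a population average is shown to be asymptotically Gaussian. Its mean and variance are given by a single-agent control problem, and the regimes differ only in the admissible controls. These are adapted processes if $M\ll G$, feedback laws if $G\ll M\ll\delta^{-d/2}$, and gradient feedback laws if $M\gg\delta^{-d/2}\log(1/\delta)$. For scalar observations the last two classes coincide, and the limit holds with no relation between $M$ and $\delta$.

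**Keywords.** Collective inference, data association, nonlinear filtering, duality.

## 1. Introduction

In multiple target tracking, particle imaging and the analysis of anonymized data, one receives a sequence of unordered sets of observations. The exact filter must average over the $M!$ ways of assigning each set to the $M$ agents. Practical algorithms approximate this average; see [2, 4], and [15] for the feedback particle filter. Collective inference drops the assignments and works with the empirical distribution of the observations [14].

Kim, Taghvaei, Chen and Mehta [10] proposed that collective inference is the large-$M$ limit of the data association problem. They derived a collective filter from a one-step relative entropy projection and compared it numerically with filters that know the association. Their proposal leaves two questions open. How large must $M$ be before association stops being useful? And what does the *exact* filter converge to? Even the prior estimates a population average with mean-square error of order $1/M$, so filters have to be compared by the constant in front of $1/M$.

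The purpose of this paper is to answer these questions for the white noise observation model of [10], with a bounded observation function and a fixed horizon. The answer to the first is the threshold

$$
G=G(\delta):=\begin{cases}1,&d=1,\\ \log(1/\delta),&d=2,\\ \delta^{1-d/2},&d\ge3,\end{cases}\tag{1}
$$

where $\delta$ is the sampling period and $d$ is the dimension of an observation. The answer to the second uses the minimum variance duality of Kim and Mehta [9], in which the filter for one labeled agent is an optimal *adapted* control. Anonymity is shown to act as a constraint on what the control may depend on.

The closest earlier results are as follows.

- Harchaoui, Liu and Pal [6] treat two unlabeled frames with a fixed joint law. They show that the conditional mean of an empirical average is, to first order, a projection onto sums of functions of single frames. Here the number of frames grows, and the corresponding projection is only one of three limits.
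- Kunisky and Niles-Weed [11] find the scale $M\asymp\delta^{-d/2}$ for matching two frames. For $d\ge2$ and a polynomial range of $\delta$, they conjecture that iterated matching follows Brownian particles for a time $\delta^{1-d/2}/M$, up to polylogarithmic factors. They also ask whether offline algorithms do better. Theorem 2 gives the threshold over all algorithms at a fixed horizon, with no logarithmic slack. Their conjecture about that particular algorithm is not addressed.
- The two-frame posterior at the critical scale is studied for $d=1$ in [5]. Gradient drifts are familiar from inference based on marginal laws [12].

The paper is organized as follows. Section 2 formulates the problem and Section 3 states the main results. Section 4 describes estimators that attain the limits, and Section 5 gives an example. The proofs are collected in the Appendix.

## 2. Problem formulation

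### 2.1. Dynamic model

1. An agent is a pair $(X,Z)$ of progressively measurable processes on $[0,T]$, with $Z_t\in\mathbb R^d$ and
$$dZ_t=h(X_t)\,dt+dW_t .\tag{2}$$
Here $W$ is a standard Wiener process for the underlying filtration $\mathcal F_t$, and $h$ is measurable with $|h|\le K$. The state space and the law of $Z_0$ are arbitrary, and $X$ need not be Markov.

2. The agents $(X^j,Z^j)$, $1\le j\le M$, are independent copies of $(X,Z)$.

3. Observations are taken at the times $t_n=n\delta$, $0\le n\le N$, where $\delta=T/N$. At each of these times the labels are hidden by a fresh uniform permutation.

Fix a square-integrable functional $\xi$ of one agent, for example $\xi=f(X_T)$. The quantity to be estimated is $\bar\xi=\frac1M\sum_j\xi^j$.

### 2.2. Filtering with known association

Let $\mathcal Z_t=\sigma(Z_s:s\le t)$, completed. If the labeled paths are available, the optimal estimate of $\bar\xi$ is the average of $M$ copies of the nonlinear filter $\mathsf E[\xi\mid\mathcal Z_T]$.

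### 2.3. Collective filtering problem

Without labels, the data are the *frames*

$$q_{t_n}=\frac1M\sum_{j=1}^M\delta_{Z^j_{t_n}},\qquad \mathcal Q:=\sigma(q_{t_n}:0\le n\le N).$$

This is the formulation of [10, Sec. 2.3], in which the values of the observations are anonymized. (The continuous-time algorithm of [10] uses anonymized increments instead.) The exact filter is $\mathsf E[\bar\xi\mid\mathcal Q]$, and its normalized error is

$$R_{M,\delta}:=M\,\mathsf E\big|\bar\xi-\mathsf E[\bar\xi\mid\mathcal Q]\big|^2 .$$

All limits are along sequences with $M\to\infty$ and $\delta\to0$. The notation $a\ll b$ means $a/b\to0$.

## 3. The limit of the exact filter

### 3.1. The dual problem

Consider three classes of $\mathbb R^d$-valued controls, with the norm $(\mathsf E\int_0^T|U_t|^2dt)^{1/2}$:

- $\mathcal U_1$ consists of all $\mathcal Z_t$-progressive controls of finite norm.
- $\mathcal U_2\subset\mathcal U_1$ consists of the feedback controls $U_t=u(t,Z_t)$.
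- $\mathcal U_3\subset\mathcal U_2$ is the closure of the controls $\nabla\varphi(t,Z_t)$ with $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$.

Let $\mathcal H_i$ be the space of single-agent estimators

$$F=\phi(Z_0)+\int_0^TU_t\cdot dZ_t,\qquad \mathsf E\,\phi(Z_0)^2<\infty,\quad U\in\mathcal U_i .\tag{3}$$

**Optimization problem:** For $i=1,2,3$,

$$J_i:=\min_{F\in\mathcal H_i}\mathsf E|\xi-F|^2 .\tag{4}$$

For $i=1$ this is the problem of [9]. The following proposition is proved in Appendix A.2.

**Proposition 1.** *The representation (3) is unique and each $\mathcal H_i$ is closed in $L^2$, so (4) has a unique minimizer $\hat\xi_i$. Moreover, $\mathcal H_1=L^2(\mathcal Z_T)$. A control in $\mathcal U_2$ belongs to $\mathcal U_3$ if $u$ is curl-free in the sense of distributions. In particular, $\mathcal U_2=\mathcal U_3$ when $d=1$.*

Thus $\hat\xi_1=\mathsf E[\xi\mid\mathcal Z_T]$, the value $J_1$ is the normalized error with known association, and $J_1\le J_2\le J_3$.

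### 3.2. The population

Define three phases.

| Phase | Condition | Controls |
|---|---|---|
| 1 | $M\ll G$ | adapted |
| 2 | $M\gg G$, and either $d=1$ or $M\ll\delta^{-d/2}$ | feedback |
| 3 | $d\ge2$ and $M\gg\delta^{-d/2}\log(1/\delta)$ | gradient feedback |

The main result is as follows. Its proof is completed in Appendix A.6.

**Theorem 1.** *Consider the model of Section 2.1 along a sequence in phase $i$.*

*(a) The exact filter is asymptotically an average of single-agent estimators:*
$$M\,\mathsf E\Big|\mathsf E[\bar\xi\mid\mathcal Q]-\frac1M\sum_{j}\hat\xi_i(Z^j)\Big|^2\to0 .$$

*(b) $R_{M,\delta}\to J_i$.*

*(c) The conditional law of $\sqrt M(\bar\xi-\mathsf E[\bar\xi\mid\mathcal Q])$ given $\mathcal Q$ converges weakly, in probability, to $\mathcal N(0,J_i)$.*

*Along any sequence with $M\gg G$, all limit points of $R_{M,\delta}$ lie in $[J_2,J_3]$.*

**Remark 1.** In phase 2 the limit is a linear functional of $q_0$ and of the empirical current $\frac1M\sum_j\delta_{Z^j_t}\,dZ^j_t$. No individual history appears, and in this sense the limit is collective, as proposed in [10]. The innovation in [10] uses only the total current $\frac1M\sum_jdZ^j_t$. The optimal filter weights the current by position.

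**Remark 2.** For $d=1$, every sequence is in phase 2. The theorem also covers continuous observation of $q_t$. Indeed, for fixed $M$ the $\sigma$-fields $\mathcal Q$ with $N=2^m$ increase to $\sigma(q_t:t\le T)$, so one may let $N$ grow sufficiently fast with $M$. This gives phase 2 for $d=1$ and phase 1 for $d\ge2$.

**Remark 3.** For $d\ge2$ the limit is not identified when $M\asymp G$, or when $\delta^{-d/2}\lesssim M\lesssim\delta^{-d/2}\log(1/\delta)$. The first threshold is therefore located up to constants, and the second up to a logarithm. The linear Gaussian model has unbounded $h$ and is not covered.

### 3.3. A single agent

Classical tracking asks about the agent that produced a given point $Z_T^1$ of the last frame. Let $\mathcal Q^+=\mathcal Q\vee\sigma(Z^1_T)$. The next two results are proved in Appendices A.7 and A.8.

**Theorem 2.** *Consider the model of Section 2.1 and fix $s\in(0,T)$.*

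*(a) If $M\ll G$, then $\mathsf E[\xi^1\mid\mathcal Q^+]\to\mathsf E[\xi^1\mid Z^1]$ in $L^2$. All sampled positions of agent 1 in $[s,T]$ can be recovered from $\mathcal Q^+$ with probability tending to one.*

*(b) If $M\gg G$, then $\mathsf E[\xi^1\mid\mathcal Q^+]\to\mathsf E[\xi^1\mid Z^1_T]$ in $L^2$. Every $\mathcal Q^+$-measurable guess of the position of agent 1 in the first frame after time $s$ is correct with probability tending to zero.*

In the plane, following $M$ agents therefore requires a frame rate that is exponential in $M$.

**Corollary 1.** *Suppose in addition that $Z_0$ has a density and is independent of $(X,W)$. Let $\xi=f(X_T)$ with $f$ bounded, and suppose $\mathsf E[\xi\mid\mathcal Z_T]$ is not constant. Then $J_1<J_2$, and $R_{M,\delta}\to J_1$ if and only if $M\ll G$.*

## 4. Estimators that attain the limit

Write $z_n=Z_{t_n}$ and $\eta_n=z_{n+1}-z_n$. For a functional $\zeta$ of one agent, let

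$$\nu(\zeta)=M^{-1/2}\sum_j(\zeta^j-\mathsf E\zeta).$$

Call $F\in L^2(\mathcal Z_T)$ *recoverable* if $\nu(F)-\mathsf E[\nu(F)\mid\mathcal Q]\to0$ in $L^2$. A *cylinder function* is a bounded continuous function of finitely many values $Z_t$.

### 4.1. Three statistics

**Frame sums:** For $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$, Itô's formula gives

$$\int_0^T\nabla\varphi(t,Z_t)\cdot dZ_t=-\int_0^T(\partial_t+\tfrac12\Delta)\varphi(t,Z_t)\,dt.\tag{5}$$

The Riemann sum for the right side, summed over the agents, is a function of the frames.

**Cross-correlation:** Let $u$ be a smooth vector field with compact support in $(0,T)\times\mathbb R^d$. For $\Lambda>0$ put $\psi(w)=w\,\mathbf 1\{|w|\le \Lambda\sqrt\delta\}$ and

$$\kappa(Z^j,Z^l)=\sum_nu(t_n,z^j_n)\cdot\psi(z^l_{n+1}-z^j_n).$$

Let $\kappa_1$ and $\kappa_2$ be the conditional means of $\kappa(Z^1,Z^2)$ given $Z^1$ and given $Z^2$. Each is a sum of functions of single positions $z_n$. Hence

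$$\hat S=\sum_{j,l}\kappa(Z^j,Z^l)-(M-1)\sum_j(\kappa_1+\kappa_2)(Z^j)\tag{6}$$

is a function of the frames, and computing it involves no association. Correlating consecutive frames is the idea behind particle image velocimetry [1].

**Nearest neighbors:** Fix $\varepsilon>0$. Start a track at each point of the first frame after time $\varepsilon$, and extend it at each step to the nearest point of the next frame. For $d=2$, discard a track if in some frame another point lies within $2\delta^{1/3}$ of it. Sum the desired cylinder function over the remaining tracks.

These statistics give the following result, proved in Appendix A.3.

**Proposition 2.** *In phase $i$, every $F\in\mathcal H_i$ is recoverable. Every $F\in\mathcal H_3$ is recoverable along any sequence.*

### 4.2. Finite-state case

Suppose $X$ is a finite $\mathcal F_t$-Markov chain with generator $\mathcal A$, and $\xi=f(X_T)$. For $u$ as above, let $y_t(x,z)$ solve

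$$-\partial_ty=\mathcal Ay+h\cdot\nabla y+\tfrac12\Delta y-h\cdot u,\qquad y_T=f .$$

Apply Itô's formula to $y_t(X_t,Z_t)$. With the best choice of $\phi$, the error of the estimator (3) is

$$\mathsf E\operatorname{Var}\big(y_0(X_0,Z_0)\mid Z_0\big)+\mathsf E\int_0^T\big(\Gamma y_t+|\nabla y_t-u_t|^2\big)(X_t,Z_t)\,dt,$$

where $\Gamma y=\mathcal A(y^2)-2y\mathcal Ay$. The infimum over $u$ is $J_2$, and the infimum over gradients is $J_3$. In these phases the sum over associations thus reduces to a deterministic linear-quadratic problem that does not involve $M$.

## 5. Example

Corollary 1 separates phases 1 and 2. This example separates phases 2 and 3.

Let $d=2$ and $Z_0\sim\mathcal N(0,I)$. The state $X=(\chi,\chi')$ is constant in time, where $\chi$ is an independent fair sign and $\chi'$ is the sign of the second coordinate of $Z_0$. Take $h=(\theta\chi,0)$ with $0<\theta\le1$, and $\xi=\chi\chi'$.

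For $F\in\mathcal H_2$, in the norm and inner product of $\mathcal U_2$,

$$\mathsf E[\xi F]=\theta\langle w,u\rangle,\qquad \mathsf EF^2=(1+O(\theta))\big(\mathsf E\phi^2+\|u\|^2\big),$$

where $w(t,z)=(\mathsf E[\chi'\mid Z_t=z],0)$. Therefore

$$1-J_i=\theta^2(1+O(\theta))\,\|\mathrm{proj}_{\mathcal U_i}w\|^2,\qquad i=2,3 .$$

The field $w$ is a nonconstant shear. Neither $w$ nor its norm depends on $\theta$. Choose a smooth, compactly supported, divergence-free $v$ with $\iint w\cdot v\ne0$, and let $p_t$ be the density of $Z_t$. Then $v/p_t$ is orthogonal to $\mathcal U_3$, with norm bounded uniformly in $\theta$. So the distance from $w$ to $\mathcal U_3$ is bounded below, and $J_2<J_3$ for small $\theta$.

## Appendix A. Proofs

### A.1. Preliminaries

The $L^2(\mathsf P)$ norm is $\|\cdot\|$, and $g_s$ is the density of $\mathcal N(0,sI)$. Constants $C,c_0>0$ may depend on the model and on fixed test functions and cutoffs, but not on $M$ or $\delta$. Bounds on marginal densities are used only at times $t\ge\varepsilon$, for a fixed $\varepsilon>0$.

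**Lemma 1.** *Let $Z$ be a Wiener process plus a bounded progressive drift. Given the past at time $t$, the increment $Z_{t+s}-Z_t$ has a density $\mu_s$ with*
$$\mu_s\le Cg_{2s},\qquad|\mu_s-g_s|\le C\sqrt s\,g_{2s}.$$

*Proof.* Apply Itô's formula to $r\mapsto(g_{s-r}*\varphi)(Z_{t+r}-Z_t)$ for a test function $\varphi$. Since $|\nabla g_s|\le Cs^{-1/2}g_{2s}$, the laws satisfy, as measures,

$$|\mu_s-g_s|\le C\int_0^s(s-r)^{-1/2}\,g_{2(s-r)}*\mu_r\,dr .$$

Iterate, using $g_s\le Cg_{2s}$. The $m$-th term is at most $C^{m+1}g_{2s}/\sqrt{m!}$, and the mass of the remainder tends to zero. This gives the first bound. Inserting it in the integral gives the second. ∎

**Change of measure:** Let $\tilde{\mathsf P}$ be Wiener measure with the initial law of $Z_0$. By [13, Ch. 7], the law of $Z$ has density

$$D=\exp\Big(\int_0^T\hat h_t\cdot dZ_t-\frac12\int_0^T|\hat h_t|^2dt\Big),\qquad\hat h_t=\mathsf E[h(X_t)\mid\mathcal Z_t],$$

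with respect to $\tilde{\mathsf P}$. All real powers of $D$ are integrable. By Hölder's inequality, $L^2(\mathsf P)\subset L^{3/2}(\tilde{\mathsf P})$ for functions of $Z$.

Let $\mathsf P^-$ be the Girsanov transform of $\tilde{\mathsf P}$ with drift $-\hat h$. Its density is at least $e^{-K^2T}/D$, so

$$\mathsf E[\Phi/D^{2}]=\tilde{\mathsf E}[\Phi/D]\le C\,\mathsf E^-[\Phi],\qquad\Phi=\Phi(Z)\ge0.\tag{7}$$

Lemma 1 applies under both $\mathsf P$ and $\mathsf P^-$.

Let $p_t$ and $\rho_t$ be the densities of $Z_t$ under $\mathsf P$ and $\tilde{\mathsf P}$. The function $\rho$ is smooth and positive for $t>0$. By Cauchy–Schwarz and (7), $\tilde{\mathsf P}(B)^2\le C\,\mathsf P(B)\mathsf P^-(B)$ for every event $B$. Hence

$$c_0\,\rho_t^2\le p_t\le C,\qquad t\ge\varepsilon.\tag{8}$$

Let $m_n=(z_n+z_{n+1})/2$. By Lemma 1, under $\mathsf P^-$ and for $t_n\ge\varepsilon$, $l\ge1$,

$$\text{density of }m_n\le C,\qquad\text{density of }m_{n+l}\text{ given }\mathcal Z_{t_{n+1}}\le C(l\delta)^{-d/2}.\tag{9}$$

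**Two inequalities:** A function $k(Z^1,\dots,Z^r)$ is *degenerate* if it has mean zero in each argument separately [7]. Its copies on the $\binom Mr$ increasing $r$-tuples are orthogonal. If $S$ is symmetric in the agents, Bessel's inequality gives

$$|\mathsf E[Sk]|\le\tbinom Mr^{-1/2}\|S\|\,\|k\|.\tag{10}$$

The Efron–Stein inequality [3, Thm. 3.1] is used in the following form. If $\mathcal E$ is a function of the agents and $\mathcal E_j$ does not depend on agent $j$, then $\operatorname{Var}\mathcal E\le\sum_j\|\mathcal E-\mathcal E_j\|^2$.

### A.2. Proof of Proposition 1

The map $(\phi,U)\mapsto F$ is bounded because $h$ is bounded. Put $Y_t=\phi(Z_0)+\int_0^tU\cdot dZ$. The drift of $e^{2K^2t}Y_t^2$ is at least $\frac12|U_t|^2$, so

$$\mathsf E\phi^2+\tfrac12\mathsf E\int_0^T|U_t|^2dt\le e^{2K^2T}\,\mathsf EF^2 .$$

This proves uniqueness and closedness.

If $F\in L^2(\mathcal Z_T)$ is bounded, Itô's representation theorem under $\tilde{\mathsf P}$ gives such a process $Y$, bounded, with $Y_T=F$. The same inequality, after localization, shows that $U\in\mathcal U_1$. So $\mathcal H_1$ is dense in $L^2(\mathcal Z_T)$, and hence equal to it.

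Since $(\int|U|^2dt)^{1/2}\in L^{3/2}(\tilde{\mathsf P})$, the process $Y$ is always an $L^{3/2}(\tilde{\mathsf P})$ martingale. Therefore, for bounded $\mathcal Z_t$-progressive $V$,

$$\tilde{\mathsf E}\Big[F\int_0^TV_t\cdot dZ_t\Big]=\tilde{\mathsf E}\int_0^TU_t\cdot V_t\,dt .\tag{11}$$

Now let $u\in\mathcal U_2$ be curl-free. By (8), for a.e. $t$ we have $u(t,\cdot)=\nabla\varphi$ with $\varphi\in H^1_{\rm loc}(\mathbb R^d)$. Truncate the values of $\varphi$, multiply by a cutoff with uniformly small gradient, and mollify. This shows that $u(t,\cdot)$ is in the $L^2(p_t)$ closure of $\nabla C_c^\infty(\mathbb R^d)$.

If $w\in\mathcal U_2$ is orthogonal to $\mathcal U_3$, then by separability $w(t,\cdot)$ is orthogonal to that closure for a.e. $t$. Thus $w\perp u$, and so $u\in\mathcal U_3$. ∎

### A.3. Proof of Proposition 2

Since $\|\nu(F)\|\le\|F\|$, the recoverable functionals form a closed subspace. It contains $\phi(Z_0)$. It also contains (5), because the Riemann sums converge in $L^2$. This settles $\mathcal H_3$, and with it the case $d=1$.

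**Phase 2, $d\ge2$:** It suffices to treat $F=\int u(t,Z_t)\cdot dZ_t$ with $u$ as in (6).

By Lemma 1, the conditional mean and second moment of $\eta_n-\psi(\eta_n)$ given $\mathcal F_{t_n}$ are at most $\epsilon_\Lambda\delta$ in size, where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$. Separating the martingale part gives

$$\lim_{\Lambda\to\infty}\limsup_{\delta\to0}\|\kappa(Z,Z)-F\|=0 .$$

Up to a constant, $\hat S-\sum_j\kappa(Z^j,Z^j)$ is the sum over $j\ne l$ of the degenerate part of $\kappa(Z^j,Z^l)$. Its variance is at most $2M^2\|\kappa(Z^1,Z^2)\|^2$. It is therefore enough to prove that $\|\kappa(Z^1,Z^2)\|^2\le C\delta^{d/2}$ for fixed $\Lambda$, since the variance is then $o(M)$.

Let $\zeta_n$ be the $n$-th term of $\kappa(Z^1,Z^2)$. Then $|\zeta_n|\le C\sqrt\delta$ and $\mathsf E|\zeta_n|\le C\delta^{(1+d)/2}$.

Condition on $Z^1$ and on the past of agent 2 at time $t_{n+1}$. By Lemma 1, the density of $z^2_{n+l+1}$ is within $C(l\delta)^{(1-d)/2}$ of a Gaussian density whose gradient is at most $C(l\delta)^{-(d+1)/2}$. Because $\psi$ is odd, the conditional mean of $\zeta_{n+l}$ is at most

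$$C\sqrt\delta\,l^{-(d+1)/2}+C\delta\,l^{(1-d)/2}$$

in size. For $d\ge2$, the sum of these bounds over $1\le l\le N$ is at most $C\sqrt\delta$. Hence

$$\Big\|\sum_n\zeta_n\Big\|^2\le CN\delta^{(1+d)/2}\sqrt\delta\le C\delta^{d/2}.$$

**Phase 1:** Cylinder functions at positive times are dense in $L^2(\mathcal Z_T)$. Take one, with $|F|\le1$ and times greater than $\varepsilon$. Rounding its times up to the grid gives $F_\delta\to F$ in $L^2$. Let $\mathcal E$ be the sum of $F_\delta$ over the tracks minus $\sum_jF_\delta(Z^j)$. It suffices to show that $\operatorname{Var}\mathcal E=o(M)$. Only frames after time $\varepsilon$ are used.

*Case $d\ge3$.* Join agents $j$ and $l$ if $|z^l_{n+1}-z^j_n|\le|\eta^j_n|$ for some $n$, or if this holds with $j$ and $l$ exchanged. A track can change agents only along an edge. So $\mathcal E$ is a sum over connected components, each term depends only on the agents in its component, and isolated agents contribute zero. If $\mathcal C$ is the component of agent 1, deleting that agent changes $\mathcal E$ by at most $4|\mathcal C|\mathbf 1\{|\mathcal C|>1\}$.

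Call an agent *regular* if $\sum_n|\eta_n|^d\le C_0N\delta^{d/2}$. Note that $|\eta_n|\le|W_{t_{n+1}}-W_{t_n}|+K\delta$. For large $C_0$, moment bounds for i.i.d. sums show that an agent is irregular with probability smaller than any power of $\delta$.

By Lemma 1, the density of $z_{n+1}^l$ is bounded, and the joint density of $(z_n^l,\eta_n^l)$ is at most $Cg_{2\delta}(\eta)$. Given a regular path $Z^j$, the edge $jl$ therefore has probability at most $CN\delta^{d/2}\le C/G$.

Integrating out leaves one at a time, a given tree with $r$ edges is present, with all its agents regular, with probability at most $(C/G)^r$. By Cayley's formula,

$$\mathsf P(|\mathcal C|>r,\text{ all agents regular})\le\tbinom{M-1}{r}(r+1)^{r-1}(C/G)^r\le(eCM/G)^r .$$

Since $M$ is at most polynomial in $1/\delta$, it follows that $\mathsf E[|\mathcal C|^2;|\mathcal C|>1]\to0$. The Efron–Stein inequality gives the claim.

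*Case $d=2$.* Put $r=\delta^{1/3}$, and join two agents if they are within $2r$ in some frame. Outside an event of probability smaller than any power of $\delta$, all increments are shorter than $r$. Then a track that changes agents is discarded, and the remaining tracks are exactly the sampled paths of the isolated agents.

So $\mathcal E$ may be replaced by $-\sum_jF_\delta(Z^j)\mathbf 1\{\deg j>0\}$. Deleting agent 1 changes this by at most $2\deg(1)$. It remains to show that $\mathsf E\deg(1)^2\to0$.

Let $\sigma\ge\varepsilon$ be a stopping time determined by agents 1 and 2. Put $Y=Z^1-Z^3$, and let $\tau$ be the first time $t\ge\sigma$ with $|Y_t|\le2r$. Given agents 1 and 2, each $Y_t$ with $t\ge\varepsilon$ has a bounded density, so $1/|Y_t|$ has bounded conditional mean. Since $\log|y|$ is harmonic, Itô's formula gives

$$\mathsf E\Big[\log\frac{1+|Y_\sigma|}{|Y_{\tau\wedge T}|};\sigma\le T\Big]\le\mathsf E\Big[\frac1{|Y_\sigma|}+\int_\sigma^T\frac{2K}{|Y_t|}dt;\sigma\le T\Big]\le C\,\mathsf P(\sigma\le T).$$

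The logarithm is at least $\log(1/(2r))$ if $\tau\le T$, and at least $-|Y_T-Y_\sigma|$ otherwise. Hence $\mathsf P(\tau\le T)\le(C/G)\,\mathsf P(\sigma\le T)$.

Take first $\sigma=\varepsilon$. This shows that one edge has probability at most $C/G$. Next take for $\sigma$ the first time after $\varepsilon$ at which agents 1 and 2 are within $2r$. By symmetry, two given edges at agent 1 are both present with probability at most $2(C/G)^2$. Thus $\mathsf E\deg(1)^2\le CM/G+C(M/G)^2\to0$. ∎

### A.4. Exchanging pasts

The lower bounds use random variables that are orthogonal to every function of the data. They are built by exchanging two paths where they meet, a device that goes back to Karlin and McGregor [8]. The use of Hoeffding projections for conditional means given empirical measures follows [6].

Fix $n$ and put $s_n=t_n+\delta/2$. Call $Z|_{[0,t_n]}$ the *past* and $Z|_{[t_{n+1},T]}$ the *future*. For $c\in\mathbb R^d$ define

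$$\gamma_{n,c}=g_{\delta/4}(c-m_n),\qquad x_{n,c}=\frac{\gamma_{n,c}}{D\,\rho_{s_n}(c)} .$$

Under $\tilde{\mathsf P}$, the function $c\mapsto\gamma_{n,c}$ is the conditional density of $Z_{s_n}$ given the past and the future. So $x_{n,c}\mathsf P$ is a probability measure, and it gives (past, future) the same law as $\tilde{\mathsf P}(\,\cdot\mid Z_{s_n}=c)$. In particular, it makes them independent.

From here on, a superscript $(j)$ denotes evaluation at agent $j$.

**Lemma 2.** *Let $S$ be $\mathcal Q^+$-measurable. Let $\Phi(Z^1,\dots,Z^M)$ depend on agents 1 and 2 only through their pasts and futures, and suppose it changes sign when their pasts are exchanged. Then $\mathsf E[S\,x^{(1)}_{n,c}x^{(2)}_{n,c}\Phi]=0$ whenever the expectation exists.*

*Proof.* Under the weighted measure, the two pasts are i.i.d. and independent of the two futures and of the other agents. Exchanging them preserves this law, the frames, and $Z^1_T$. ∎

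Let $I\subset(0,T)$ be a compact interval. Let $a$ and $b$ be cylinder functions whose times lie strictly before and strictly after $I$, respectively. Put

$$\bar a_t(c)=\tilde{\mathsf E}[a\mid Z_t=c],\qquad \bar b_t(c)=\tilde{\mathsf E}[b\mid Z_t=c],\qquad\Psi_t=\rho_t(Z_t)\big(a-\bar a_t(Z_t)\big).$$

The functions $\rho,\bar a,\bar b$ are bounded and continuous on $I\times\mathbb R^d$. Summing over $n$ with $[t_n,t_{n+1}]\subset I$, define

$$k=(a^{(1)}-a^{(2)})\,b^{(1)}\;\delta\sum_n\int\rho_{s_n}(c)^2\,x^{(1)}_{n,c}x^{(2)}_{n,c}\,dc .$$

Let $k_1$ and $k_2$ be its conditional means given $Z^1$ and given $Z^2$, viewed as functions of one path.

**Lemma 3.** *We have $\mathsf E[k\mid\mathcal Q^+]=0$ and $\|k\|^2\le CG$. As $\delta\to0$, in $L^2$,*
$$k_1\to\frac1D\int_I\Psi_t\,b\,dt,\qquad k_2\to-\frac1D\int_I\Psi_t\,\bar b_t(Z_t)\,dt .$$

*Proof.* The first claim follows from Lemma 2.

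The integral over $c$ equals $\theta_n/(D^{(1)}D^{(2)})$, where $\theta_n=g_{\delta/2}(m_n^{(1)}-m_n^{(2)})\le C\delta^{-d/2}$. For two independent agents with law $\mathsf P^-$, (9) gives $\mathsf E^-[\theta_n\theta_{n+l}]\le C((1+l)\delta)^{-d/2}$ for $l\ge0$. By (7),

$$\|k\|^2\le C\delta^2N\sum_{l=1}^N(l\delta)^{-d/2}\le CG .$$

Finally, the description of $x_{n,c}\mathsf P$ gives

$$Dk_1=\delta\sum_n\int\gamma_{n,c}\,\rho_{s_n}(c)\big(a-\bar a_{s_n}(c)\big)\,b\,dc .$$

The formula for $Dk_2$ is the same with $-\bar b_{s_n}(c)$ in place of $b$. Both expressions are uniformly bounded, and they converge for every continuous path. ∎

**Lemma 4.** *Let $F\in L^2(\mathcal Z_T)$. If $\mathsf E[F(k_1+k_2)]\to0$ for all $a$, $b$ and $I$, then $F\in\mathcal H_2$.*

*Proof.* By Lemma 3, $\int_I\tilde{\mathsf E}[F\Psi_t(b-\bar b_t(Z_t))]\,dt=0$. The integrand is continuous. Shrinking $I$ shows that it vanishes at every $t$ strictly between the times of $a$ and those of $b$.

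For $r>t$, each coordinate of $Z_r-Z_t$ is an $L^3(\tilde{\mathsf P})$ limit of cylinder functions at times after $t$. It may therefore be used as $b$, and then $\bar b_t=0$. With $U$ the control of $F$, (11) gives

$$\tilde{\mathsf E}\Big[\Psi_t\int_t^rU_s\,ds\Big]=0 .$$

Divide by $r-t$ and let $r\downarrow t$. At every Lebesgue point $t$ of the map $s\mapsto U_s\in L^1(\tilde{\mathsf P})$,

$$0=\tilde{\mathsf E}[\Psi_tU_t]=\tilde{\mathsf E}\big[a\,\rho_t(Z_t)\,(U_t-\tilde{\mathsf E}[U_t\mid Z_t])\big].$$

The cylinder functions at times before $t$ generate $\mathcal Z_t$, and $\rho_t>0$. So $U_t=\tilde{\mathsf E}[U_t\mid Z_t]$ for a.e. $t$. ∎

### A.5. What the data cannot see

**Proposition 3.** *Let $e$ be a square-integrable functional of one agent, orthogonal to $\mathcal H_i$. In phase $i$, $\mathsf E[\nu(e)\mid\mathcal Q]\to0$ in $L^2$. For $i=2$, the condition $M\gg G$ suffices.*

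*Proof.* Assume $\|e\|\le1$. Put

$$S=\mathsf E[\nu(e)\mid\mathcal Q],\qquad F_M(Z^1)=\sqrt M\,\mathsf E[S\mid Z^1].$$

The variable $S$ is a centered symmetric function of the paths. So $\|F_M\|\le\|S\|\le1$ and $\|S\|^2=\mathsf E[F_Me]$. It suffices to show that every weak limit point $F$ of $F_M$ lies in $\mathcal H_i$. We pass to a subsequence along which $F_M\to F$ weakly. For $i=1$ there is nothing to prove.

**The case $M\gg G$:** The function $k-k_1^{(1)}-k_2^{(2)}$ is degenerate, with norm at most $\|k\|$. Since $\mathsf E[Sk]=0$, inequality (10) gives

$$|\mathsf E[F_M(k_1+k_2)]|\le C\sqrt{G/M}\to0 .$$

Because $k_1+k_2$ converges strongly, Lemma 4 gives $F\in\mathcal H_2$.

**Phase 3:** Here $M\gg G$, so $F$ has a feedback control $u$. By Proposition 1 it suffices to show that $u$ is curl-free.

Consider the first two coordinates; other pairs are treated in the same way. Write $\operatorname{curl}w=\partial_1w_2-\partial_2w_1$ and $w\wedge w'=w_1w_2'-w_2w_1'$. Fix $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$ and put $v=(\partial_2\varphi,-\partial_1\varphi,0,\dots,0)$. We must show that $\iint u\cdot v\,dz\,dt=0$. Below, $(s_n,c)$ ranges over the support of $\varphi$.

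*Step 1: a telescoping identity.* Suppress the indices $n,c$, and put

$$\alpha=\tfrac2\delta(z_n-c)-\nabla\log\rho_{s_n}(c),\qquad\beta=z_{n+1}-c .$$

Then $\nabla_cx=(\alpha+\frac2\delta\beta)x$ and $\operatorname{curl}(x\beta)=x\,\alpha\wedge\beta$. Under $x\mathsf P$, the vectors $\alpha$ and $\beta$ are independent and $\beta$ is centered. So $x\beta$, $x\,\alpha\wedge\beta$ and $1-x$ all have mean zero.

For $1\le r\le M$ define

$$A_r=\mathsf E\Big[S\,(x\beta)^{(1)}\prod_{l=2}^r(1-x^{(l)})\Big],\qquad B_r=\mathsf E\Big[S\,(x\,\alpha\wedge\beta)^{(1)}\prod_{l=2}^r(1-x^{(l)})\Big],$$

and $B_0=0$. For fixed $\delta$, the one-agent factors and their $c$-derivatives are locally dominated by $1/D$ times a polynomial in $|\eta_n|$. We may therefore differentiate under the expectation. By the symmetry of $S$,

$$\operatorname{curl}A_r=B_r-(r-1)\,\mathsf E\Big[S\,x^{(1)}x^{(2)}\big(\alpha^{(2)}+\tfrac2\delta\beta^{(2)}\big)\wedge\beta^{(1)}\prod_{l=3}^r(1-x^{(l)})\Big].$$

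The term $\beta^{(2)}\wedge\beta^{(1)}$ is antisymmetric in the two agents and contributes zero. By Lemma 2, $\alpha^{(2)}$ may be replaced by $\alpha^{(1)}$. Writing $x^{(2)}=1-(1-x^{(2)})$, the last expectation becomes $B_{r-1}-B_r$. Thus

$$\operatorname{curl}A_r=rB_r-(r-1)B_{r-1}.$$

Define the degenerate function

$$\Theta_r=\sum_n\int v(s_n,c)\cdot(x\beta)^{(1)}\prod_{l=2}^r(1-x^{(l)})\,dc .$$

Since $\int v\cdot A_r\,dc=\int\varphi\operatorname{curl}A_r\,dc$, summing over $r\le\ell\le M$ gives

$$\sum_{r=1}^{\ell}\sqrt M\,\mathsf E[S\Theta_r]=\ell\sqrt M\sum_n\int\varphi(s_n,c)\,B_\ell\,dc .\tag{12}$$

*Step 2: the first term.* Put $w=v/\rho$, which is smooth and compactly supported. Then

$$D\Theta_1=\sum_n\tilde{\mathsf E}\big[w(s_n,Z_{s_n})\cdot(z_{n+1}-Z_{s_n})\mid z_n,z_{n+1}\big].$$

The $n$-th term differs from $\frac12w(t_n,z_n)\cdot\eta_n$ by a $\tilde{\mathsf P}$-martingale difference of size $O(\delta)$ in $L^4(\tilde{\mathsf P})$. By Burkholder's inequality, $D\Theta_1\to\frac12\int w\cdot dZ$ in $L^4(\tilde{\mathsf P})$. So $\Theta_1$ converges in $L^2(\mathsf P)$, and (11) gives

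$$\sqrt M\,\mathsf E[S\Theta_1]=\mathsf E[F_M\Theta_1]\to\tfrac12\iint u\cdot v\,dz\,dt .$$

*Step 3: the other terms.* The constants in this step do not depend on $r$ or $\ell$. By (7), (9) and Lemma 1,

$$\mathsf E[x_{n,c}\,x_{n',c'}]\le C\big((1+|n-n'|)\delta\big)^{-d/2},\qquad\iint\mathsf E\big[|x\beta|_{n,c}\,|x\beta|_{n',c'}\big]\,dc\,dc'\le C\delta .$$

The second bound uses $\int\gamma_{n,c}|\beta|\,dc\le C(|\eta_n|+\sqrt\delta)$.

Centering in one argument is an orthogonal projection. Hence replacing each $1-x^{(l)}$ by $x^{(l)}$ can only increase $\|\Theta_r\|$. Expanding the square gives, for $r\ge2$ and $d\ge2$,

$$\|\Theta_r\|^2\le C\delta N\,(C\delta^{-d/2})^{r-1}\sum_{l=1}^Nl^{-d/2}\le(C\delta^{-d/2})^{r-1}\log N,$$

after enlarging $C$. Put $\lambda=M\delta^{d/2}$. By (10) and $\binom Mr\ge(M/r)^r$,

$$M\,|\mathsf E[S\Theta_r]|^2\le r\,(Cr/\lambda)^{r-1}\log N .$$

Next, $|x\,\alpha\wedge\beta|\le C\delta^{-d/2}(1+|\eta_n|^2/\delta)/D$ and $\|1-x\|^2\le C\delta^{-d/2}$. So (10) also gives

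$$M|B_\ell|^2\le C\delta^{-d}\,\ell\,(C\ell/\lambda)^{\ell-1}.$$

Choose $\ell=\lceil(d+2)\log_2N\rceil$. In phase 3 we have $\lambda\gg\log N$, so eventually $\ell\le M$ and $C\ell/\lambda\le\frac14$. The terms with $r\ge2$ in (12) then sum to $O(\sqrt{\log N/\lambda})$. The right side of (12) is $O(N^{1+d/2}\ell^{3/2}2^{-\ell})$. Both tend to zero, so $\iint u\cdot v=0$. ∎

### A.6. Proof of Theorem 1

Put $e=\xi-\hat\xi_i$, so that $e\perp\mathcal H_i$, $\mathsf Ee=0$ and $\|e\|^2=J_i$. Propositions 2 and 3 give, in $L^2$,

$$\mathsf E[\nu(\xi)\mid\mathcal Q]=\nu(\hat\xi_i)+o(1),\qquad\nu(\xi)-\mathsf E[\nu(\xi)\mid\mathcal Q]=\nu(e)+o(1).$$

These are (a) and (b).

If only $M\gg G$ is assumed, Proposition 3 gives $\|\mathsf E[\nu(\xi)\mid\mathcal Q]\|^2\le\operatorname{Var}\hat\xi_2+o(1)$. Hence $\liminf R_{M,\delta}\ge J_2$. Recoverability of $\hat\xi_3$ gives $\limsup R_{M,\delta}\le J_3$.

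For (c), fix $\omega\in\mathbb R$. By the central limit theorem, $\mathsf E\exp(\mathrm i\omega\nu(e))\to\exp(-\omega^2J_i/2)$. It suffices to show that the variance of $\mathsf E[\exp(\mathrm i\omega\nu(e))\mid\mathcal Q]$ tends to zero.

Fix an integer $L$ and form $L$ groups of $\lfloor M/L\rfloor$ agents. Let $Y_l$ be the normalized sum of $e$ over group $l$, and let $\mathcal Q_l$ be generated by the frames of that group. Then $\nu(e)=L^{-1/2}\sum_lY_l+o(1)$ in $L^2$.

Conditioning on all the $\mathcal Q_l$ and on the leftover paths, instead of on $\mathcal Q$, can only increase the variance in question. Up to $o(1)$, the conditional characteristic function is then the product of the i.i.d. variables $\chi_l=\mathsf E[\exp(\mathrm i\omega Y_l/\sqrt L)\mid\mathcal Q_l]$. Since $|\chi_l|\le1$, the variance of the product is at most $L\operatorname{Var}\chi_1$. By Taylor's formula,

$$L\operatorname{Var}\chi_1\le2\omega^2\|\mathsf E[Y_1\mid\mathcal Q_1]\|^2+2\,\mathsf E\min\big(4\omega^2Y_1^2,\ \omega^4Y_1^4/L\big).$$

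The sequence $(\lfloor M/L\rfloor,\delta)$ is in the same phase, so the first term tends to zero by Proposition 3. The variables $Y_1^2$ are uniformly integrable, so the second term tends to zero as $L\to\infty$, uniformly in $M$. ∎

### A.7. Proof of Theorem 2

(a) In Appendix A.3, agent 1 is isolated with probability tending to one. With probability tending to one, therefore, exactly one track ends at $Z_T^1$, and it is the sampled path of agent 1 after time $\varepsilon$. Taking $\varepsilon<s$ gives the second claim.

It follows that every cylinder function of $Z^1$ at positive times is asymptotically $\mathcal Q^+$-measurable in $L^2$. By density, so is $\mathsf E[\xi^1\mid Z^1]$. This variable is also the conditional mean of $\xi^1$ given all the labeled paths, and the first claim follows.

(b) Put $e=\xi-\mathsf E[\xi\mid Z_T]$, $S=\mathsf E[e^{(1)}\mid\mathcal Q^+]$ and $F_M(Z^1)=\mathsf E[S\mid Z^1]$. Then $\|S\|^2=\mathsf E[F_Me]$. It suffices to show that every weak limit point $F$ of $F_M$ is a function of $Z_T$.

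The $M-1$ variables $k(Z^1,Z^l)-k_1(Z^1)$, $l\ge2$, are orthogonal. By Lemma 3 and symmetry, each has inner product $-\mathsf E[F_Mk_1]$ with $S$. Bessel's inequality gives $|\mathsf E[F_Mk_1]|\le C\sqrt{G/M}$.

As in Lemma 4, it follows that $\tilde{\mathsf E}[F\Psi_tb]=0$ for every $t$ strictly between the times of $a$ and those of $b$. By approximation this holds for all bounded $b$ measurable with respect to $\sigma(Z_r:r\ge t)$. Take $b=\min(m,1/\rho_t(Z_t))$, let $m\to\infty$, and then let $t\uparrow T$. This gives

$$\tilde{\mathsf E}[Fa]=\tilde{\mathsf E}[F\bar a_T(Z_T)]=\tilde{\mathsf E}\big[\tilde{\mathsf E}[F\mid Z_T]\,a\big]$$

for every cylinder function $a$ at times before $T$. So $F=\tilde{\mathsf E}[F\mid Z_T]$.

For the last claim, let $t_n$ be the first sampling time after $s$. Partition $\mathbb R^d$ into finitely many sets $B$ with Lebesgue-null boundaries. Then $\mathbf 1_B(z_n)\to\mathbf 1_B(Z_s)$ in $L^2$. The probability of a correct guess is at most

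$$\mathsf E\max_B\mathsf P(z^1_n\in B\mid\mathcal Q^+)\ \longrightarrow\ \mathsf E\max_B\mathsf P(Z_s\in B\mid Z_T).$$

Since $(Z_s,Z_T)$ has a density, refining the partition makes the limit arbitrarily small. ∎

### A.8. Proof of Corollary 1

By independence, $\hat\xi_1$ is a functional of $Z-Z_0$. Under $\tilde{\mathsf P}$ this process is a Wiener process independent of $Z_0$. So in the representation (3) of $\hat\xi_1$, the term $\phi$ is constant and $U_t$ is a functional of $Z-Z_0$.

Suppose $U_t=u(t,Z_t)$. For a.e. $t$, the translates $u(t,z+\cdot)$ then agree a.e. for all $z$ in a set of positive Lebesgue measure. The periods of $u(t,\cdot)$ thus form a subgroup containing a set of positive measure, which must be all of $\mathbb R^d$. Hence $U$ is deterministic, and $\hat\xi_1$ is Gaussian under $\tilde{\mathsf P}$. Being bounded, it is constant, contrary to the assumption. Therefore $\hat\xi_1\notin\mathcal H_2$ and $J_1<J_2$.

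If $M\ll G$, then $R_{M,\delta}\to J_1$ by Theorem 1. Conversely, suppose $R_{M,\delta}\to J_1$. Since

$$R_{M,\delta}=J_1+\|\nu(\hat\xi_1)-\mathsf E[\nu(\hat\xi_1)\mid\mathcal Q]\|^2,$$

the functional $\hat\xi_1$ is recoverable. By Lemma 3, the variable $\Sigma=M^{-3/2}\sum_{j\ne l}k(Z^j,Z^l)$ is orthogonal to $L^2(\mathcal Q)$. Separating the degenerate part of $k$ gives $\|\Sigma\|^2\le C(1+G/M)$.

If $M\ge c_0G$ along a subsequence, then along it

$$\tfrac{M-1}{M}\,\mathsf E[\hat\xi_1(k_1+k_2)]=\mathsf E[\Sigma\,\nu(\hat\xi_1)]\to0 .$$

Lemma 4 gives $\hat\xi_1\in\mathcal H_2$, a contradiction. ∎
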